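# Learning convex sets in (almost) optimal time, beyond Gaussian surface area

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best known algorithms for learning a convex set in $\mathbb R^n$ to error $\varepsilon$ under Gaussian marginals are analyzed via Gaussian surface area. They take time $2^{\tilde O(\sqrt n/\varepsilon^2)}$, both without noise (Klivans et al., 2008) and in the agnostic model (Pesenti et al., 2026). We show that the complexity of the noise-free problem is in fact $2^{\tilde\Theta(\sqrt n/\varepsilon)}$. More generally, if some convex set has error at most $\eta$, where $\eta\ge\varepsilon$, we achieve error $\mathrm{opt}+\varepsilon$ in time $2^{\tilde O(\sqrt n\,\eta/\varepsilon^2)}$. We prove a matching statistical query lower bound at every noise level. The sample complexity, in contrast, is $2^{\tilde\Theta(\sqrt n/\varepsilon)}$ regardless of the noise. Our main tool is a second-order counterpart of Ball's surface area bound, which says that a convex set is close to a halfspace in a typical small neighborhood. The algorithm exploits this by running polynomial regression separately on each level set of the smoothed labels.

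## 1 Introduction

Let $\mathcal D$ be a distribution on $\mathbb R^n\times\{\pm1\}$ whose marginal on $\mathbb R^n$ is the standard Gaussian measure $\gamma$. The *error* of $f:\mathbb R^n\to\{\pm1\}$ is $\mathrm{err}(f)=\mathbb P_{(x,y)\sim\mathcal D}(f(x)\ne y)$. We identify a set with the function equal to $1$ on it and $-1$ elsewhere, and write $\mathrm{opt}$ for the infimum of the error over all convex sets.

An *agnostic learner* [KSS94] for convex sets receives independent examples from $\mathcal D$. With probability at least $2/3$, it must return a hypothesis $\hat f$, not necessarily convex, with $\mathrm{err}(\hat f)\le\mathrm{opt}+\varepsilon$. The case $\mathrm{opt}=0$ is noise-free PAC learning. Throughout, $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\log(en/\varepsilon)$.

#### Learning via Gaussian surface area

Klivans, O'Donnell and Servedio [KOS08] showed that sets of Gaussian surface area at most $\Gamma$ can be learned in time $n^{O(\Gamma^2/\varepsilon^2)}$ without noise. In the agnostic model, they obtained time $n^{O(\Gamma^2/\varepsilon^4)}$ from the $L_1$-polynomial regression algorithm of [KKMS08]. Pesenti, Slot and Wiedmer [PSW26] recently lowered the agnostic exponent to $\tilde O(\Gamma^2/\varepsilon^2)$.

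By a theorem of Ball [Bal93], convex sets have $\Gamma=O(n^{1/4})$. The two bounds therefore now meet at $2^{\tilde O(\sqrt n/\varepsilon^2)}$. Ball's estimate is sharp [Naz03], and $2^{\Omega(\sqrt n)}$ examples are needed already for constant $\varepsilon$ [KOS08].

#### The true complexity of learning convex sets

These facts suggest that surface area gives the right answer, and that noise comes for free. We show that both impressions are false. Without noise, the right exponent is $\sqrt n/\varepsilon$. With noise, the exponent for statistical query algorithms grows linearly in the noise level. It reaches $\sqrt n/\varepsilon^2$ only when a constant fraction of the labels is corrupted. See Table 1.

Surface area controls how well a set is approximated locally by *constants*. A convex set is approximated much better locally by *halfspaces*. The main work lies in turning this into an algorithm whose excess error can be far smaller than the noise.

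| setting | LB | UB (previous) | UB (this work) |
|---|---|---|---|
| no noise, time | $\Omega(\sqrt n/\varepsilon)$ | $\tilde O(\sqrt n/\varepsilon^2)$ [KOS08] | $\tilde O(\sqrt n/\varepsilon)$ |
| $\mathrm{opt}\le\eta$, time | $\tilde\Omega(\sqrt n\,\eta/\varepsilon^2)$ (SQ) | $\tilde O(\sqrt n/\varepsilon^2)$ [PSW26] | $\tilde O(\sqrt n\,\eta/\varepsilon^2)$ |
| any noise, samples | $\Omega(\sqrt n/\varepsilon)$ | $\tilde O(\sqrt n/\varepsilon^2)$ [PSW26] | $\tilde O(\sqrt n/\varepsilon)$ |

*Table 1: Bounds on the logarithm of the complexity of learning convex sets to excess error $\varepsilon\le\eta$. The lower bounds are those of Theorem 1.4. The first and last hold for all algorithms.*

### 1.1 Main results

Our main result is the following algorithm. As usual, real arithmetic has unit cost.

**Theorem 1.1.** *There is an algorithm that, given $0<\varepsilon\le\eta\le1$ and examples from a distribution $\mathcal D$ as above with $\mathrm{opt}\le\eta$, outputs with probability at least $2/3$ a hypothesis of error at most $\mathrm{opt}+\varepsilon$. Its time and sample complexity is*
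$$2^{\tilde O(\sqrt n\,\eta/\varepsilon^2)}.$$

The geometric input is the next proposition. A *polytope* is an intersection of finitely many closed halfspaces. Their number plays no role.

**Proposition 1.2.** *Let $K\subseteq\mathbb R^n$ be a polytope. To almost every $z\in\mathbb R^n$ one can assign a halfspace $H_z\supseteq K$ such that, for independent $Z,G\sim\gamma$ and all $0<t\le1$,*
$$\mathbb P\big(Z+\sqrt t\,G\in H_Z\setminus K\big)\le O\big(\sqrt t+t\sqrt n\log(en)\big).$$

For constants in place of halfspaces, the error is of order $\sqrt t\,n^{1/4}$ in the worst case. For $t\ge1/n$, the proposition essentially squares this quantity.

**Corollary 1.3.** *Let $0<\varepsilon,\mu\le1$. Under Gaussian marginals:*

*a) convex sets can be learned without noise to error $\varepsilon$ in time $2^{\tilde O(\sqrt n/\varepsilon)}$;*

*b) error $(1+\mu)\,\mathrm{opt}+\varepsilon$ can be achieved in time $2^{\tilde O(\sqrt n/(\mu\varepsilon))}$, with no assumption on $\mathrm{opt}$;*

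*c) convex sets have an $\varepsilon$-cover of size $\exp(2^{\tilde O(\sqrt n/\varepsilon)})$ for the distance $\gamma(K\triangle K')$. Hence $2^{\tilde O(\sqrt n/\varepsilon)}$ examples always suffice to achieve error $\mathrm{opt}+\varepsilon$, and to estimate $\mathrm{opt}$ within $\varepsilon$.*

#### Lower bounds

A *statistical query* (SQ) algorithm [Kea98] accesses $\mathcal D$ only by submitting functions $q:\mathbb R^n\times\{\pm1\}\to[-1,1]$ and receiving approximations of $\mathbb E_{\mathcal D}[q]$. It has *complexity* $T$ if it makes at most $T$ queries, each with additive tolerance at least $1/T$.

**Theorem 1.4.** *There is a constant $\varepsilon_0>0$ such that the following holds for large $n$ and $n^{-1/2}\le\varepsilon\le\varepsilon_0$.*

*a) There are $\exp(2^{\Omega(\sqrt n/\varepsilon)})$ convex sets at pairwise distance greater than $2\varepsilon$. Every noise-free learner needs $2^{\Omega(\sqrt n/\varepsilon)}$ labels, even with membership queries.*

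*b) Let $\varepsilon\le\eta\le1$ with $\sqrt n\,\eta/\varepsilon^2\le n$. Every SQ algorithm with the guarantee of Theorem 1.1 has complexity $2^{\Omega(\sqrt n\,\eta/(\varepsilon^2\log^2n))}$.*

Part a) follows the construction of [KOS08]. We include it for completeness and claim no novelty for it. Part b) and Corollary 1.3c) together show that the cost of noise is computational rather than statistical. Polylogarithmic factors in the exponents remain open, and for $\eta\gg\varepsilon$ we prove optimality only among SQ algorithms.

### Outline

Section 2 collects analytic and algorithmic tools. We prove Proposition 1.2 in Section 3, the upper bounds in Section 4, and the lower bounds in Section 5. Section 6 relates our arguments to earlier ones. Three technical proofs are deferred to Appendix A.

## 2 Gaussian smoothing and regression

### 2.1 The Ornstein–Uhlenbeck and heat operators

Norms and inner products of functions are taken with respect to $\gamma$. For $G\sim\gamma$, define
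$$T_\rho w(x)=\mathbb E\,w\big(\rho x+\sqrt{1-\rho^2}\,G\big),\qquad P_tw(x)=\mathbb E\,w(x+\sqrt t\,G).$$
Let $\Pi_d$ be the orthogonal projection onto polynomials of degree at most $d$. The operator $T_\rho$ multiplies Hermite polynomials of degree $j$ by $\rho^j$, so
$$\|T_\rho w-\Pi_dT_\rho w\|_2\le\rho^{d+1}\|w\|_2.\tag{1}$$
The hypercontractive inequality states that $\|T_\rho w\|_p\le\|w\|_q$ whenever $1<q\le p$ and $\rho^2\le(q-1)/(p-1)$. See [O'D14, Chapter 11] for both facts.

The relative entropy of $\mathcal N(0,(1+t)I_n)$ with respect to $\gamma$ is at most $nt^2/4$. By Pinsker's inequality,
$$d_{\mathrm{TV}}\big(\mathcal N(0,(1+t)I_n),\gamma\big)\le t\sqrt n.\tag{2}$$

We need two estimates for bounded functions of small $L_1$-norm.

**Lemma 2.1.** *Let $L\ge2$, $\delta=e^{-L}$, and $w:\mathbb R^n\to[-2,2]$.*

*a) If $0\le\sigma\le1/L$, then $|T_\sigma w(G)-\mathbb Ew|\le11\sigma L(\|w\|_1+\delta)$ with probability at least $1-\delta$.*

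*b) If $a\in\mathbb R^n$ and $|a|\le L^{-1/2}$, then $\mathbb E|w(G)|\le6\,\mathbb E|w(G+a)|+2\delta$.*

*Proof.* a) Put $\rho=(L-1)^{-1/2}$ and $q=L/(L-1)$, so that $T_\sigma=T_\rho T_{\sigma(L-1)}T_\rho$. Apply hypercontractivity to the outer factors, and (1) with $d=0$ to the middle one. This gives
$$\|T_\sigma w-\mathbb Ew\|_L\le\sigma L\|w\|_q\le\sigma L\,2^{1/L}\|w\|_1^{1-1/L}\le\sqrt2\,e\,\sigma L(\|w\|_1+\delta).$$
Now apply Markov's inequality to the $L$-th moment.

b) The density of $G$ relative to that of $G+a$ is $\exp(-\langle a,x\rangle+|a|^2/2)$. This is at most $6$ unless $\langle a,x\rangle<-|a|\sqrt{2L}$, a set of Gaussian measure at most $\delta$. ∎

### 2.2 Regression with side information

The $L_1$-regression algorithm works for any finite family of features.

**Fact 2.2** (cf. [KKMS08, Theorem 5]; see Appendix A.1). *Let $V$ be the span of $N$ given functions. Using $\mathrm{poly}(N/\varepsilon)$ examples, function evaluations and time, one can find, with probability $0.99$, a hypothesis with*
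$$\mathrm{err}(\hat f)\le\tfrac12\inf_{p\in V}\mathbb E_{\mathcal D}|y-p(x)|+\varepsilon.$$

Our features will be polynomials restricted to the level sets of a function $s$. The next lemma says that such features approximate $f$ well whenever $f(X)$ can be predicted from $s(X)$ and a noisy copy of $X$. For constant $s$, it recovers the noise sensitivity bound of [PSW26].

**Lemma 2.3.** *Let $X,Z$ be $\rho$-correlated standard Gaussian vectors. Let $f:\mathbb R^n\to\{\pm1\}$, let $s:\mathbb R^n\to S$ with $S$ finite, and let $\Psi:\mathbb R^n\times S\to\{\pm1\}$. There are polynomials $(p_b)_{b\in S}$ of degree at most $d$ with*
$$\mathbb E\,|f(X)-p_{s(X)}(X)|\le2\,\mathbb P\big(\Psi(Z,s(X))\ne f(X)\big)+\sqrt{|S|}\,\rho^{d+1}.$$

*Proof.* Set $g_b=T_\rho\Psi(\cdot,b)$ and $p_b=\Pi_dg_b$. Since $g_{s(X)}(X)=\mathbb E[\Psi(Z,s(X))\mid X]$, Jensen's inequality bounds $\mathbb E|f(X)-g_{s(X)}(X)|$ by the first term. Moreover,
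$$\mathbb E|g_{s(X)}(X)-p_{s(X)}(X)|\le\Big(\sum_{b\in S}\|g_b-p_b\|_2^2\Big)^{1/2},$$
which is at most the second term by (1). ∎

Finally, we recall a counting argument.

**Fact 2.4** (cf. [BI91]). *Let $\mathcal F$ be a finite family of sets at pairwise distance greater than $2\varepsilon$. Suppose an algorithm learns each of them to error $\varepsilon$ with probability $2/3$. Suppose also that, once its coins and unlabeled points are fixed, it can receive at most $B$ different sequences of answers. Then $|\mathcal F|\le\frac32B$.*

Indeed, some fixing succeeds on two thirds of $\mathcal F$, and no hypothesis is $\varepsilon$-close to two members.

## 3 Proof of Proposition 1.2

Write $K=\{\phi\le0\}$, where
$$\phi(z)=\max_i\ell_i(z),\qquad\ell_i(z)=\langle v_i,z\rangle-b_i,$$
and the $v_i$ are distinct unit vectors. Let $\Omega_i$ be the open set on which $i$ is the unique maximizer. These sets cover $\mathbb R^n$ up to a null set. For $z\in\Omega_i$, define
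$$v(z)=v_i,\qquad h(z)=\langle v_i,z\rangle,\qquad\ell_z=\ell_i,\qquad H_z=\{\ell_i\le0\}.$$
We also put $F(a)=\gamma(\{\phi\le a\})$ and $\kappa=\sqrt n\log(en)$. In this section, $Z\sim\gamma$.

Following Nazarov [Naz03], we bound the mass of thin layers by moving points in two ways: along the normal, and radially.

**Lemma 3.1.** *If $z\in\Omega_i$ and $\lambda\ge0$, then $z+\lambda v_i\in\Omega_i$ and $\phi(z+\lambda v_i)=\phi(z)+\lambda$. For every measurable $w\ge0$,*
$$\mathbb E\big[w(Z+\lambda v(Z))\,e^{-\lambda h(Z)-\lambda^2/2}\big]\le\mathbb E\,w(Z).$$

*Proof.* The translation increases $\ell_i$ by $\lambda$, and every other $\ell_j$ by at most $\lambda$. This proves the first claim. By a change of variables, the left side of the inequality is $\sum_i\int_{\Omega_i+\lambda v_i}w\,d\gamma$, and $\Omega_i+\lambda v_i\subseteq\Omega_i$. ∎

**Lemma 3.2.** *For every interval $I=[a-r,a]$,*
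$$\mathbb E\big[h(Z)_+\,\mathbf 1\{\phi(Z)\in I\}\big]\le r(1+\sqrt{2n}),\tag{3}$$
$$\mathbb P(\phi(Z)\in I)\le O\big(r\sqrt{1+\kappa F(a)}\big).\tag{4}$$

*Proof.* Abbreviate $h=h(Z)$ and $\mathbf 1_I=\mathbf 1\{\phi(Z)\in I\}$. Apply Lemma 3.1 with $w=\mathbf 1\{\phi-\lambda\in I\}$ and integrate over $\lambda\ge0$. This gives
$$\mathbb E[R(h)\mathbf 1_I]\le r,\qquad\text{where }R(u)=\int_0^\infty e^{-\lambda u-\lambda^2/2}\,d\lambda.$$
The Mills ratio $R$ is decreasing. It satisfies the standard bound $R(u)\ge1/(1+u)$ for $u\ge0$. For $u<0$, the inequality $e^{\lambda|u|}\ge\lambda|u|$ gives $R(u)\ge|u|$.

Next, let $g=\min\{r,(a-\phi)_+\}$. This function is Lipschitz, with $\nabla g=-v\,\mathbf 1\{\phi\in I\}$ almost everywhere. Gaussian integration by parts yields
$$\mathbb E[h\mathbf 1_I]=\mathbb E\big[(n-|Z|^2)g(Z)\big]\le rA,\qquad\text{where }A=\mathbb E\big[\,\big||Z|^2-n\big|\,\mathbf 1\{\phi(Z)\le a\}\big].$$
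As $h_+\le h+R(h)$, we get $\mathbb E[h_+\mathbf 1_I]\le r(1+A)$. Since $A\le\sqrt{2n}$, this proves (3).

For any $u>0$, we have $1\le(1+u)R(h)+h_+/u$. Taking $u=\sqrt{1+A}$ gives
$$\mathbb P(\phi(Z)\in I)\le3r\sqrt{1+A}.$$
By hypercontractivity, $|Z|^2-n$ has $L_p$-norm at most $p\sqrt{2n}$ for $p\ge2$. Hölder's inequality with $p=1+\log(en)$ then shows that
$$A\le p\sqrt{2n}\,F(a)^{1-1/p}\le e\,p\sqrt{2n}\,\big(F(a)+1/n\big)=O(1+\kappa F(a)).$$
This proves (4). ∎

*Proof of Proposition 1.2.* Let $X=Z+\sqrt t\,G$. Then $\ell_Z(X)=\phi(Z)+\sqrt t\,N$, where $N=\langle v(Z),G\rangle$ is standard normal and independent of $Z$. Since $K\subseteq H_Z$, inequality (2) gives
$$\mathbb P(X\in H_Z\setminus K)=\mathbb E\,F(\sqrt t\,N)-\mathbb P(X\in K)\le\mathbb E\,F(\sqrt t\,N)-F(0)+t\sqrt n.$$
By the symmetry of $N$, it suffices to show that for all $r>0$,
$$F(r)+F(-r)-2F(0)\le O(r+\kappa r^2).$$
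We may assume $F(r)>0$. The set $\{(z,a):\phi(z)\le a\}$ is convex, and marginals of log-concave functions are log-concave [Pré73]. Hence $F$ is log-concave, and $F(-r)\le F(0)^2/F(r)$. It follows that
$$F(r)+F(-r)-2F(0)\le\frac{(F(r)-F(0))^2}{F(r)}.$$
Apply (4) with $I=[0,r]$. If $\kappa F(r)\ge1$, the right side is $O(\kappa r^2)$. Otherwise, it is at most $F(r)-F(0)=O(r)$. ∎

## 4 Proof of Theorem 1.1

Let $\bar y(x)=\mathbb E[y\mid x]$, so that $\mathrm{err}(f)=\frac12\|f-\bar y\|_1$ for Boolean $f$. For a sufficiently large absolute constant $C$, set
$$L=C\log\frac{en}{\varepsilon},\qquad\delta=e^{-L},\qquad t=\frac{\eta}{4\kappa},\qquad\tau=\frac{\varepsilon^2}{L^5(1+\kappa\eta)},\qquad d=\Big\lceil\frac{4L}{\tau}\Big\rceil.$$
Implied constants in the error estimates below do not depend on $C$. Since $\varepsilon\le\eta$ and $C$ is large,
$$\tau/t\le4L^{-5},\qquad L\delta\le\delta/\sqrt\tau\le\varepsilon/\sqrt L.\tag{5}$$

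The algorithm has two stages.

1. Compute an approximation $s$ of the smoothed labels $P_t\bar y$ that takes finitely many values.
2. Run $L_1$-regression on the features $\mathbf 1\{s(x)=b\}\,x^\alpha$, where $b$ is a value of $s$ and $|\alpha|\le d$.

The first stage is a routine estimation of Hermite coefficients.

**Lemma 4.1** (see Appendix A.2). *In time $\mathrm{poly}\big(\binom{n+d}{d},1/\delta\big)$, one can compute a function $s$ with at most $3/\delta$ values such that, with probability $0.99$,*
$$\gamma\big(\{|s-P_t\bar y|>2\delta\}\big)\le\delta^2.$$

The sign of $P_t\bar y$ need not be a good hypothesis. Both the noise and the curvature of the target displace its zero set. However, this displacement is small and varies slowly, so a slightly noisy copy of the input determines it accurately. The next proposition makes this precise.

**Proposition 4.2.** *Let $f$ be the indicator of a polytope with $\|f-\bar y\|_1\le4\eta$. Let $X,Z$ be $\sqrt{1-\tau}$-correlated standard Gaussian vectors. There is a measurable function $c:\mathbb R^n\to\mathbb R$ such that*
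$$\mathbb P\Big(f(X)\big(P_t\bar y(X)-c(Z)\big)\le2\delta\Big)\le O(\varepsilon/\sqrt L).$$

The algorithm never computes $c$. By Lemma 2.3, its existence is enough.

*Proof.* Dilate $X$, the polytope and the labels by the factor $(1-\tau)^{-1/2}$. This multiplies $t$ and $\tau$ by a common factor between $1$ and $2$, which affects only constants. We may thus assume that
$$X=Z+\sqrt\tau\,G,\qquad\mathbb E|f(X)-\bar y(X)|\le4\eta,$$
with $Z,G\sim\gamma$ independent. We use the notation of Section 3, and write $f_z$ for the $\pm1$-indicator of $H_z$. By Proposition 1.2,
$$\mathbb P(f(X)\ne f_Z(X))\le O(\sqrt\tau+\kappa\tau)\le O(\varepsilon/\sqrt L).\tag{6}$$
It therefore suffices to prove the claim with $f_Z(X)$ in place of $f(X)$.

**Step 1: the local noise rate.** Define
$$w_z(u)=(\bar y-f_z)\big(z+\sqrt{t+\tau}\,u\big),\qquad\theta(z)=\|w_z\|_1\in[0,2].$$
Let $X'=Z+\sqrt{t+\tau}\,G$. By (2), the laws of $X'$ and $X$ are at total variation distance at most $t\sqrt n$. Proposition 1.2 at scale $t+\tau$ gives
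$$\mathbb E\,\theta(Z)\le\mathbb E|\bar y(X')-f(X')|+2\,\mathbb P(X'\in H_Z\setminus K)\le O(\eta+\sqrt t).\tag{7}$$

**Step 2: the local noise rate near the boundary.** Put $r=\sqrt{2\tau L}$. We claim that
$$\mathbb E\big[\theta(Z)\mathbf 1\{|\phi(Z)|\le r\}\big]\le O(\varepsilon L^{-3/2}+\delta).\tag{8}$$
By (3) and Markov's inequality, points with $h(z)>t^{-1/2}$ contribute $O(r\sqrt{nt})=O(r\eta/\sqrt t)$.

Let $E=\{z:|\phi(z)|\le r,\ h(z)\le t^{-1/2}\}$, and let $0\le\lambda\le\lambda_0:=\sqrt{t/L}$. The points $z$ and $z+\lambda v(z)$ are assigned the same halfspace. Lemma 2.1b), applied to $w_z$, therefore gives
$$\theta(z)\le6\,\theta(z+\lambda v(z))+2\delta.$$
On $E$, we have $e^{-\lambda h(z)-\lambda^2/2}\ge e^{-2}$. By Lemma 3.1,
$$\mathbb E[\theta(Z)\mathbf 1_E(Z)]\le6e^2\,\mathbb E\big[\theta(Z)\mathbf 1\{|\phi(Z)-\lambda|\le r\}\big]+2\delta.$$
Averaging over $\lambda\in[0,\lambda_0]$ bounds the left side by $O(r/\lambda_0)\,\mathbb E\theta(Z)+2\delta$. Together with (7), this shows that the left side of (8) is at most
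$$O\big(L\sqrt\tau\,(\eta/\sqrt t+1)+\delta\big)=O\big(L\sqrt{\tau(1+\kappa\eta)}+\delta\big).$$
The claim follows from the choice of $\tau$.

**Step 3: choosing the threshold.** Condition on $Z=z$, so that $\ell_z(X)\sim\mathcal N(\phi(z),\tau)$. Call $X$ *bad* if $f_z(X)(P_t\bar y(X)-c(z))\le2\delta$.

If $|\phi(z)|>r$, set $c(z)=-2f(z)$. Except with probability $\delta$, we have $f_z(X)=f(z)$. In that case $X$ is not bad, since $|P_t\bar y|\le1$.

If $|\phi(z)|\le r$, set $c(z)=\mathbb E\,w_z$. With $\sigma=\sqrt{\tau/(t+\tau)}$, we have the identity
$$P_t\bar y(X)-c(z)=P_tf_z(X)+\big(T_\sigma w_z(G)-\mathbb E\,w_z\big).$$
Writing $\Phi$ for the standard normal distribution function, the first term satisfies
$$f_z(X)\,P_tf_z(X)=2\Phi\big(|\ell_z(X)|/\sqrt t\big)-1\ge\tfrac12\min\big\{1,|\ell_z(X)|/\sqrt t\big\}.$$
By (5), $\sigma\le2L^{-5/2}$, so Lemma 2.1a) applies to the second term. Outside an event of probability $\delta$, a bad $X$ thus satisfies
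$$\tfrac12\min\big\{1,|\ell_z(X)|/\sqrt t\big\}\le2\delta+11\sigma L(\theta(z)+\delta).$$
The right side is less than $1/2$, so this forces $|\ell_z(X)|\le O(L\sqrt\tau\,\theta(z)+\delta)$. The density of $\ell_z(X)$ is at most $1/\sqrt\tau$. Hence $X$ is bad with probability $O(L\theta(z)+\delta/\sqrt\tau)$.

Finally, average over $z$. By (8) and (5), $X$ is bad with probability $O(\varepsilon/\sqrt L)$. ∎

*Proof of Theorem 1.1.* The boundary of a convex set is null, and its closure is a countable intersection of halfspaces. So some polytope, with indicator $f$, has $\mathrm{err}(f)\le\mathrm{opt}+\varepsilon/4$. In particular, $\|f-\bar y\|_1\le4\eta$.

Suppose that the first stage succeeds. Take $c$ from Proposition 4.2, and set $\Psi(z,b)=\mathrm{sign}(b-c(z))$. Then
$$\mathbb P\big(\Psi(Z,s(X))\ne f(X)\big)\le O(\varepsilon/\sqrt L)+\delta^2.$$
Apply Lemma 2.3 with $\rho=\sqrt{1-\tau}$, for which $\rho^{d+1}\le\delta^2$. It gives a function $p$ in the span of the features with
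$$\|f-p\|_1\le O(\varepsilon/\sqrt L)+2\delta^2+\sqrt{3/\delta}\,\delta^2\le\varepsilon/2.$$
Thus $\frac12\mathbb E_{\mathcal D}|y-p(x)|\le\mathrm{opt}+\varepsilon/2$. By Fact 2.2, run on fresh examples with accuracy $\varepsilon/2$, the second stage achieves error $\mathrm{opt}+\varepsilon$.

The running time is polynomial in $\binom{n+d}{d}$ and $n/\varepsilon$. If $\eta\sqrt n\ge1$, then $d=\tilde O(\sqrt n\,\eta/\varepsilon^2)$, and we use $\binom{n+d}d\le(n+1)^d$. Otherwise $\varepsilon<n^{-1/2}$, so $n\le\sqrt n\,\eta/\varepsilon^2$, and we use $\binom{n+d}d\le(d+1)^n=2^{\tilde O(n)}$. ∎

*Proof of Corollary 1.3.* For a), take $\eta=\varepsilon$.

For b), run the algorithm with $\eta_j=2^{-j}$ and $\varepsilon_j=\max\{\varepsilon,\mu\eta_j\}/4$, for $0\le j\le\lceil\log_2(1/\varepsilon)\rceil$. We have $\varepsilon_j\le\eta_j$ and $\eta_j/\varepsilon_j^2\le16/(\mu\varepsilon)$. The smallest $\eta_j\ge\mathrm{opt}$ is at most $\max\{2\,\mathrm{opt},\varepsilon\}$, so its run has excess error at most $\mu\,\mathrm{opt}+\varepsilon/4$. Repeat each run a constant number of times, and keep the hypothesis that does best on a fresh sample.

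For c), apply a) with error $\varepsilon/2$, using $m=2^{\tilde O(\sqrt n/\varepsilon)}$ labels. By Fact 2.4, a family of convex sets at pairwise distance greater than $\varepsilon$ has at most $2^{m+1}$ members. A maximal such family is an $\varepsilon$-cover. By Hoeffding's inequality, $O(m/\varepsilon^2)$ examples estimate the errors of all its members within $\varepsilon$. Rescaling $\varepsilon$ finishes the proof. ∎

## 5 Proof of Theorem 1.4

### 5.1 Random polytopes

Let $\xi$ be $\sqrt n$ times a coordinate of a uniformly random unit vector. Its density is $\nu(a)\propto(1-a^2/n)^{(n-3)/2}$. Write $Q(b)=\mathbb P(\xi>b)$. Differentiating gives
$$(\log\nu)'(a)\le-a/2\quad(0\le a<\sqrt n),\qquad|(\log\nu)'(a)|\le2|a|\quad(|a|\le\sqrt{n/2}).\tag{9}$$
Consequently, for $1\le b\le\sqrt n/4$ and $a\ge0$,
$$Q(b+a)\le e^{-ab/2}Q(b),\qquad Q(b)=\Theta(\nu(b)/b),\qquad Q(b+2/b)=\Theta(Q(b)).\tag{10}$$

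Fix a width $\omega\in[100/\sqrt n,1]$, and define
$$b^2=\frac{\sqrt n}{\omega},\qquad M=\Big\lfloor\frac1{4Q(b)}\Big\rfloor,\qquad\mathcal A=\{x:\sqrt n-\omega\le|x|\le\sqrt n\}.$$
By (10), $M=2^{\Omega(b^2)}$. Under $\gamma$, the density of $|x|$ is at most $1$ everywhere and is $\Omega(1)$ on $[\sqrt n-1,\sqrt n]$. Hence $\gamma(\mathcal A)=\Theta(\omega)$.

Let $v_1,\dots,v_M$ be independent uniformly random unit vectors, and put $\chi_i(x)=\mathbf 1\{\langle v_i,x\rangle>b\}$. Then $\mathbb E\chi_i(x)=Q(b_x)$, where $b_x=b\sqrt n/|x|$. For $x\in\mathcal A$, we have $b\le b_x\le b+2/b$, and so
$$\Omega(1)\le M\,Q(b_x)\le1/4.\tag{11}$$

*Proof of Theorem 1.4a).* Take $\omega=C_1\varepsilon$ for a large constant $C_1$, and let $\varepsilon_0=1/C_1$. Let $U_i$ be the set of $x\in\mathcal A$ with $\chi_i(x)=1$ and $\chi_j(x)=0$ for all $j\ne i$.

By (11), $\mathbb E\sum_i\gamma(U_i)=\Omega(\omega)$. On the other hand, we always have $\gamma(U_i)\le Q(b)\gamma(\mathcal A)=O(\omega/M)$. We can therefore fix the $v_i$ so that $\gamma(U_i)=\Omega(\omega/M)$ for all $i$ in a set $J$ of size $\Omega(M)$.

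For $S\subseteq J$, let $K_S=\{x:\langle v_i,x\rangle\le b\text{ for all }i\in S\}$. Then $K_S\triangle K_{S'}$ contains the disjoint sets $U_i$ with $i\in S\triangle S'$. By the Gilbert–Varshamov bound, there are $2^{\Omega(M)}$ subsets of $J$ at pairwise Hamming distance at least $|J|/4$. The corresponding convex sets are at distance $\Omega(\omega)$, which exceeds $2\varepsilon$ if $C_1$ is large. Since $M=2^{\Omega(\sqrt n/\varepsilon)}$, Fact 2.4 completes the proof. ∎

### 5.2 Hiding the facets from statistical queries

We will attach to each facet an oscillating function that correlates with it but is invisible to low-degree polynomials.

**Lemma 5.1** (see Appendix A.3). *There is a constant $C_0$ with the following property. Let $b\ge1$, and let $m$ be an integer with $C_0b^2\log^2n\le m\le n$. There is a function $\psi_b:\mathbb R\to[-1,1]$ such that $\mathbb E[\psi_b(\xi)p(\xi)]=0$ for every polynomial $p$ of degree less than $m$, and*
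$$\mathbb E|\psi_b(\xi)|\le Q(b),\qquad\mathbb E\big[\psi_b(\xi)\mathbf 1\{\xi>b\}\big]\ge\Omega\big(Q(b)\,b/\sqrt m\big).$$

*Proof of Theorem 1.4b).* Let $C_2$ be a large constant. First suppose that $\eta\le C_2\varepsilon\log^2n$. An oracle that rounds to multiples of $1/T$ produces at most $(2T+1)^T$ sequences of answers. Part a) and Fact 2.4 give $T\ge2^{\Omega(\sqrt n/\varepsilon)}$, which suffices in this case.

Now suppose that $\eta>C_2\varepsilon\log^2n$. For a small constant $c_1$, chosen before $C_2$, use Section 5.1 with
$$\omega=\frac{\eta}{2\log n},\qquad m=\Big\lfloor\Big(\frac{c_1\omega b}{\varepsilon}\Big)^2\Big\rfloor=\Theta\Big(\frac{\sqrt n\,\eta}{\varepsilon^2\log n}\Big).$$
Then $4C_0b^2\log^2n\le m\le n/2$, so Lemma 5.1 applies to $b_x$ for every $x\in\mathcal A$. Define
$$g_i(x)=\mathbf 1_{\mathcal A}(x)\,\psi_{b_x}\Big(\frac{\sqrt n\,\langle v_i,x\rangle}{|x|}\Big),\qquad g=-\sum_{i=1}^Mg_i\prod_{j<i}(1-|g_j|).$$
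By telescoping, $|g|\le1$. Also, $\mathbb E\,g_i(x)=0$ for every $x$.

**The instance.** Let $\bar y_0(x)$ equal $1$ for $|x|<\sqrt n-\eta$, equal $-1$ for $|x|>\sqrt n$, and equal $0$ on the shell in between. Let $\eta_0\le\eta$ be half the measure of this shell. Let $\mathcal D_0$ and $\mathcal D$ have Gaussian marginals and conditional label means $\bar y_0$ and $\bar y_0+g$, respectively. Let $f$ be the indicator of the convex set
$$K=\{x:|x|\le\sqrt n,\ \langle v_i,x\rangle\le b\text{ for all }i\}.$$

**The set $K$ has small error.** For $|x|<\sqrt n-\eta$, we have $b_x\ge b+b\eta/\sqrt n$. By (10), $Q(b_x)\le e^{-\eta/(2\omega)}Q(b)=Q(b)/n$. A union bound shows that $K$ misses measure at most $1/n$ of the inner ball. Hence
$$\mathrm{err}_{\mathcal D}(f)\le\eta_0-\tfrac12\langle f,g\rangle+1/n.$$

Fix $x\in\mathcal A$, where $f=2\prod_j(1-\chi_j)-1$. We have $\mathbb Eg=0$ and $-\mathbb E[g_i(1-\chi_i)]=\mathbb E[g_i\chi_i]$. By independence, Lemma 5.1 and (11),
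$$\mathbb E[f(x)g(x)]\ge2M\,\mathbb E[g_1(x)\chi_1(x)]\,\big(1-2Q(b_x)\big)^{M-1}\ge\Omega(b/\sqrt m).$$
Thus $\mathbb E\langle f,g\rangle\ge\Omega(\omega b/\sqrt m)\ge8\varepsilon$, if $c_1$ is small enough.

Deleting the $i$-th vector changes $g$ pointwise by at most $2|g_i|$, and $f$ by at most $2\chi_i$. Resampling $v_i$ therefore changes $\langle f,g\rangle$ by $O(Q(b))$. By the Efron–Stein inequality, the variance of $\langle f,g\rangle$ is $O(MQ(b)^2)=2^{-\Omega(\sqrt n)}$. So, with probability $1-o(1)$, we have $\langle f,g\rangle\ge6\varepsilon$ and hence
$$\mathrm{opt}\le\eta_0-2\varepsilon.\tag{12}$$

**No fixed query detects $g$.** For $x\in\mathcal A$, consider the operator with kernel $\psi_{b_x}(\sqrt n\langle u,v\rangle)$ on the unit sphere with its uniform probability measure. By the Funk–Hecke formula, it acts as a scalar $\lambda_j$ on spherical harmonics of degree $j$, and $\lambda_j=0$ for $j<m$.

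For $j\ge m$, these harmonics form a space of dimension at least $\binom{n+m-2}{m}\ge2^m$. The squared Hilbert–Schmidt norm of the operator is $\mathbb E\,\psi_{b_x}(\xi)^2\le Q(b)$. Hence $\lambda_j^2\le2^{-m}Q(b)$ for all $j$. Averaging over the radius and using Jensen's inequality, we get
$$\mathbb E_{v_i}\langle q,g_i\rangle^2\le2^{-m}Q(b)\qquad\text{for every fixed }q:\mathbb R^n\to[-1,1].$$
The terms $\langle q\prod_{j<i}(1-|g_j|),g_i\rangle$ are martingale differences. Applying the last bound to each, conditionally on $v_1,\dots,v_{i-1}$, gives
$$\mathbb E\langle q,g\rangle^2\le2^{-m}MQ(b)\le2^{-m}.\tag{13}$$

**Conclusion.** Consider an algorithm of complexity $T=\lfloor2^{m/5}\rfloor$. Fix its coins and answer its queries exactly according to $\mathcal D_0$. This determines the queries and a hypothesis $\hat f$, independently of the $v_i$.

The expectations of a query $q$ under $\mathcal D$ and $\mathcal D_0$ differ by $\langle\frac12(q(\cdot,1)-q(\cdot,-1)),g\rangle$. By (13), except with probability $(T+1)T^22^{-m}=o(1)$, all answers are valid for $\mathcal D$ and $|\langle\hat f,g\rangle|\le1/T\le\varepsilon$. In that case,
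$$\mathrm{err}_{\mathcal D}(\hat f)=\mathrm{err}_{\mathcal D_0}(\hat f)-\tfrac12\langle\hat f,g\rangle\ge\eta_0-\varepsilon/2.$$
Under (12), this exceeds $\mathrm{opt}+\varepsilon$. By averaging, there is a fixed $\mathcal D$ with $\mathrm{opt}\le\eta$ on which the algorithm fails with probability $1-o(1)$. The oracle in question answers according to $\mathcal D_0$ whenever that answer is valid, and truthfully otherwise. ∎

## 6 Comparison with previous work

### 6.1 Comparison to [KOS08] and [PSW26]

Both works approximate the target by a single polynomial. The approximant of [PSW26] is $\Pi_dT_\rho f$, adapted from a construction of [FKV20] on the hypercube. Lemma 2.3 applies the same construction on each level set of a learned function. Polynomially many level sets cost only a logarithmic factor in the degree. In return, a noisy copy of the input no longer has to determine the label. It only has to determine a threshold.

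At constant $\eta$, Theorem 1.1 does not improve on [PSW26]. Theorem 1.4b) shows that no SQ algorithm can, beyond logarithmic factors in the exponent.

### 6.2 Comparison to [Bal93] and [Naz03]

The combination of normal and radial motions in Lemma 3.2 is Nazarov's method for bounding surface area. The step from there to Proposition 1.2 uses the log-concavity of $F$, a Gaussian form of Minkowski's second inequality. Informally, the proposition bounds the total mean curvature of the boundary rather than its area.

The radial quantity in Lemma 3.2 is closely related to the total convex influence of [DNS22], who develop an analogy between convex sets and monotone Boolean functions. In that analogy, Corollary 1.3a) corresponds to the $2^{\tilde O(\sqrt n/\varepsilon)}$-time algorithm of [BT96] for monotone functions.

### 6.3 Comparison to [Dan15]

For a single halfspace, Daniely achieves error $(1+\mu)\,\mathrm{opt}+\varepsilon$ by running polynomial regression in a band around a crude hypothesis, building on the localization method of [ABL17]. Our two stages follow this outline. For a general convex set, the normal direction varies from point to point, and the Gaussian measure restricted to a band has no usable product structure. Lemma 2.3 avoids any analysis of polynomials under the restricted measure.

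### 6.4 Comparison to [DKPZ21] and [HSSV22]

These works derive agnostic SQ lower bounds from bounded functions that correlate with the target and are orthogonal to low-degree polynomials. They hide a low-dimensional instance in a random subspace. We instead hide each facet separately, and confine the noise to a thin shell. This lets the convex set use all $n$ dimensions, and gives the dependence on $\eta$.

Lemma 5.1 combines two known devices: binomial dual witnesses, as in [Špa08], and fast decreasing polynomials, as in [IT90].

## A Technical proofs

### A.1 Regression with general features

*Proof of Fact 2.2.* We recall the argument of [KKMS08]. Let $\beta=\frac12\inf_{p\in V}\mathbb E_{\mathcal D}|y-p(x)|\le\frac12$. Find $\hat p\in V$ of least empirical $L_1$-loss by linear programming.

For $u$ uniform in $[-1,1]$, the hypothesis $\mathrm{sign}(\hat p-u)$ errs on $(x,y)$ with probability at most $\frac12|y-\hat p(x)|$. For the best threshold $u$, the expected empirical error is therefore at most $\beta$.

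These hypotheses have VC dimension at most $N+1$. With $\mathrm{poly}(N/\varepsilon)$ examples, the expected true error is thus at most $\beta+\varepsilon/4$. By Markov's inequality, the error is at most $\beta+\varepsilon/2$ with probability $\Omega(\varepsilon)$. Repeat $O(1/\varepsilon)$ times and select the best hypothesis on a fresh sample. ∎

### A.2 Estimating the smoothed labels

*Proof of Lemma 4.1.* Put $\rho=(1+t)^{-1/2}$ and $u(x)=\bar y(x/\rho)$, so that $P_t\bar y=T_\rho u$. Let $w$ be the density of $\mathcal N(0,(1+t)I_n)$ with respect to $\gamma$. Since $t\le1/(4\sqrt n)$,
$$\mathbb E_\gamma w^3=\big((1+t)^2(1-2t)\big)^{-n/2}\le(1-4t^2)^{-n/2}\le2.$$
Let $W=\delta^{-3}$ and $u'(x)=u(x)\mathbf 1\{w(x/\rho)\le W\}$. By Markov's inequality, $\|u-u'\|_2^2\le2/W^2$.

For an orthonormal Hermite polynomial $\mathrm{He}_\alpha$, a change of measure gives
$$\langle u',\mathrm{He}_\alpha\rangle=\mathbb E_{\mathcal D}\big[y\,w(x)\,\mathbf 1\{w(x)\le W\}\,\mathrm{He}_\alpha(\rho x)\big].$$
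The random variable in brackets has second moment at most $W$. Empirical means over $\mathrm{poly}\big(\binom{n+d}d,1/\delta\big)$ examples therefore yield, with probability $0.99$, a polynomial $q$ with $\|q-\Pi_dT_\rho u'\|_2\le\delta^3$.

By (5), $dt\ge L^6$, so $\rho^{d+1}\le e^{-dt/4}\le\delta^3$. Using (1), we conclude that $\|q-P_t\bar y\|_2\le4\delta^3\le\delta^2$. Obtain $s$ by clipping $q$ to $[-1,1]$ and rounding to a multiple of $\delta$. The claim follows from Chebyshev's inequality. ∎

### A.3 An oscillating function for a spherical cap

*Proof of Lemma 5.1.* For odd $k$, define $N_k$ by
$$N_k(\sin\vartheta)=\frac{\sin k\vartheta}{k\sin\vartheta}.$$
This is an even polynomial of degree $k-1$. It satisfies $N_k(0)=1$ and $|N_k(x)|\le\min\{1,1/(k|x|)\}$ on $[-1,1]$.

For each integer $0\le l\le\log_2(3b^2)$, let $k_l$ be the smallest odd integer that is at least $2^{1-l}b\sqrt m$. Set
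$$B=\prod_lN_{k_l}^{\,6\cdot2^l}.$$
The degree of $B$ is $O(b\sqrt m\log n+b^2)$, which is at most $m$ if $C_0$ is large.

Let $\Delta=1/(2\sqrt m)$. For $|j|\le m$, put $u_j=j\Delta$ and
$$w_j=B(j/m)\binom{2m}{m+j}\Big/\binom{2m}{m}.$$
The $2m$-th finite difference annihilates polynomials of degree less than $2m$. Hence
$$\sum_j(-1)^jw_j\,p(j)=0\qquad\text{whenever }\deg p<m.\tag{14}$$
Since $w_{-j}=w_j$ and $w_0=1$, taking $p=1$ gives $\sum_{j\ge0}(-1)^jw_j=1/2$.

We claim that
$$|w_j|\le e^3\,e^{-3b|u_j|-u_j^2}.\tag{15}$$
The ratio of binomial coefficients is at most $e^{-j^2/(2m)}=e^{-2u_j^2}$, and $|B(j/m)|\le1$. This settles the cases $b|u_j|<1$ and $|u_j|>3b$. In the remaining case, choose $l$ with $2^l\le b|u_j|<2^{l+1}$. Then $k_l|j|/m\ge4$, so
$$|B(j/m)|\le e^{-6\cdot2^l}\le e^{-3b|u_j|}.$$
This proves (15).

For a small constant $c_0>0$, define
$$\psi_b(a)=c_0(-1)^jw_j\,\frac{\nu(b)}{\nu(a)}\qquad\text{for }a\in(b+u_j,\,b+u_j+\Delta],\ |j|\le m,$$
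and $\psi_b=0$ elsewhere. These intervals lie in $[-\sqrt{n/2},\sqrt{n/2}]$. Since $b\Delta\le1$ and $|u_j|\Delta\le1/4$, inequality (9) gives
$$\nu(b)/\nu(a)=O\big(e^{2b|u_j|+u_j^2}\big)$$
on the $j$-th interval. By (15), $|\psi_b|\le1$ if $c_0$ is small.

If $\deg p<m$, the integral of $p$ over the $j$-th interval is a polynomial in $j$ of degree less than $m$. So (14) gives $\mathbb E[\psi_b(\xi)p(\xi)]=0$.

By (15) and (10), again for small $c_0$,
$$\mathbb E|\psi_b(\xi)|=c_0\,\nu(b)\,\Delta\sum_j|w_j|=O(c_0\,\nu(b)/b)\le Q(b).$$
Finally,
$$\mathbb E\big[\psi_b(\xi)\mathbf 1\{\xi>b\}\big]=c_0\,\nu(b)\,\Delta\sum_{j\ge0}(-1)^jw_j=\frac{c_0\,\nu(b)}{4\sqrt m}=\Omega\big(Q(b)\,b/\sqrt m\big).\qquad∎$$
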